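\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon_M}
\newcommand{\fl}{f\ell}

\begin{document}
\title{Componentwise backward stability of iterative refinement with a relaxation and row locking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative refinement with a relaxation, IR($\omega$), is known to be forward stable in fixed precision for any basic solver with a moderate relative error $q$. We modify its residual step: each entry of the residual is recomputed until the correction becomes small on the scale of its row, and is updated recursively afterwards. With compensated addition and at most $n$ restarts, this gives a componentwise backward stable solution for every right-hand side. The result holds in working precision on the whole range $|1-\omega|+\omega q<1$, provided that $A$ is not too ill-conditioned. It needs neither the condition $q\kappa(A)=\mathcal O(1)$ of Jankowski and Wo\'zniakowski nor the scaling condition of Skeel. An example shows that, under the same hypotheses, the unmodified method is not even normwise backward stable.
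\end{abstract}

\noindent {\bf AMS2010 MSC:} 65F05, 65F10, 65G50

\section{Introduction}
Let $A\in\mathbb R^{n\times n}$ be nonsingular, let $b\ne0$, and let $x^*$ solve $Ax=b$. Suppose that a basic solver $S$ returns, for every floating point vector $r$, a floating point vector $S(r)$ with
\begin{equation}\label{S}
\|S(r)-A^{-1}r\|\le q\,\|A^{-1}r\|.
\end{equation}
Nothing else is assumed about $S$. Here $\|\cdot\|$ is the $2$-norm, and $\kappa(A)=\|A^{-1}\|\|A\|$. The method IR($\omega$), introduced for $0<\omega<1$ by Wu and Wang \cite{Wu}, starts from $x_0=S(b)$ and sets $x_{k+1}=x_k+\omega S(b-Ax_k)$. Its worst-case convergence factor in exact arithmetic is
\[
\rho=|1-\omega|+\omega q .
\]

Let $\eps$ be the unit roundoff. Smoktunowicz, Kierzkowski and Wr\'obel \cite[Theorem 2.1]{SKW} assume that residuals are computed with error at most $L(n)\eps(\|b\|+\|A\|\|x_k\|)$ and that
\begin{equation}\label{old}
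q\le0.1,\quad \rho\le0.6,\quad \eps\le 0.01,\quad L(n)\eps\kappa(A)\le0.01 .
\end{equation}
They conclude that IR($\omega$) is {\bf forward stable}: for large $k$,
\begin{equation}\label{oldbound}
\|x_k-x^*\|\le(11.6L(n)+4.2)\,\eps\kappa(A)\|x^*\| .
\end{equation}

Our aim is to obtain from (\ref{S}) a {\bf componentwise backward stable} solution, that is, a vector $z$ with
\begin{equation}\label{cbs}
(A+\Delta A)z=b,\qquad |\Delta A|\le\mathcal O(\eps)|A| .
\end{equation}
Absolute values and inequalities of arrays are taken entry by entry. Property (\ref{cbs}) implies {\bf normwise backward stability}, $\|\Delta A\|\le\mathcal O(\eps)\|A\|$, which in turn implies forward stability. Example \ref{ex} shows that (\ref{old}) does not give even normwise backward stability of IR($\omega$), so the method has to be changed.

Let $g$ be the vector whose entry $g_i$ is the $2$-norm of the $i$th row of $A$, and put $w(x)=|A||x|+|b|$. We write $\fl(\cdot)$ for a result computed in floating point arithmetic. The following method keeps a set $\Lambda_k$ of \emph{locked} rows.

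\medskip
{\bf Algorithm LIR($\omega$)}
\medskip

Choose $\omega>0$ and $\theta>0$. Put $x_0=S(b)$, $r_0=\fl(b-Ax_0)$, $c_0=0$ and $\Lambda_0=\emptyset$. Step $k=0,1,\ldots$ is as follows.
\begin{enumerate}
\item Put $p_k=S(r_k)$, $d_k=\fl(\omega p_k)$ and $\tau_k=\theta\|p_k\|$.
\item Put $\Lambda_{k+1}=\Lambda_k\cup\{i: w_i(x_k)>g_i\tau_k\}$.
\item Put $s_k=\fl(d_k+c_k)$, $x_{k+1}=\fl(x_k+s_k)$ and $c_{k+1}=x_k+s_k-x_{k+1}$.
\item Put
\[
(r_{k+1})_i=\begin{cases}\fl(r_k-Ad_k)_i, & i\in\Lambda_{k+1},\\ \fl(b-Ax_{k+1})_i, & i\notin\Lambda_{k+1}.\end{cases}
\]
\end{enumerate}

In exact arithmetic this is IR($\omega$). The extra work per step is one product with $|A|$ and $\mathcal O(n)$ operations. Item 3 is Kahan's compensated addition \cite{Kahan}; each entry of $c_{k+1}$ is obtained exactly by the TwoSum algorithm \cite[Section 4.2.2]{Knuth}. All products with $A$ are ordinary working precision products.

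Put
\[
\gamma=\frac{(n+3)\eps}{1-(n+3)\eps}.
\]
For the ordinary matrix-vector product one may take $L(n)\eps=\sqrt n\,\gamma$, and we do so. Suppose either that (\ref{old}) holds, or that $\rho<1$ and $L(n)\eps\kappa(A)\le0.01(1-\rho)^2$. Our main result, Theorem \ref{thm2}, shows that a restarted form of LIR($\omega$) then returns, for \emph{every} $b$, a vector $z$ with
\[
|b-Az|\le\frac{9\gamma}{1-\rho}\,(|A||z|+|b|).
\]
The number of steps is bounded in terms of $n$, $\eps$ and $\rho$ alone. The range $\rho<1$ cannot be enlarged even in exact arithmetic, as the solvers $S(r)=(1\pm q)A^{-1}r$ show.

Earlier backward stability results for refinement need more. Jankowski and Wo\'zniakowski \cite{JW} treat $\omega=1$ under (\ref{S}) and obtain normwise backward stability when $q\kappa(A)=\mathcal O(1)$. The componentwise theorems of Skeel \cite{Skeel} and Higham (\cite{Higham97}, \cite[Chapter 12]{Higham}) restrict the residual of the solver and also the scaling ratio
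\[
\max_i(|A||x|)_i\big/\min_i(|A||x|)_i .
\]
This ratio can be infinite for a well-conditioned sparse system, which led Arioli, Demmel and Duff \cite{ADD} to relax the definition of the backward error. Carson and Higham \cite{CH} allow a general solver, but their backward error bounds also use assumptions on its residual. A recursive refinement, with $2^k$ calls of $S$ at depth $k$, is analyzed blockwise in \cite{SS}. More recently, normwise backward stability was proved for refinement with a particular class of preconditioned solvers \cite{EGN}, and forward stability for randomized solvers satisfying (\ref{S}) in expectation \cite[Theorem 3.1]{DENX}.

Comparing a recursively updated residual with the true one is a technique from the theory of Krylov methods; see Greenbaum \cite{Greenbaum}. So is switching between the two; see van der Vorst and Ye \cite{VY}. The normwise consequence of our analysis is what these techniques would suggest. What we believe to be new is the separate switch for each row, the restart rule, and the resulting componentwise bound with no scaling assumption.

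We use binary arithmetic with rounding to nearest and, as in \cite{SKW}, exclude underflow and overflow. The entries of $A$ and $b$ and the parameters $\omega,\theta$ are floating point numbers, and all iterates denote computed vectors.

Section 2 analyzes LIR($\omega$). Section 3 adds the restarts and proves the main theorem. Section 4 gives the example.

\section{Stability of LIR($\omega$)}
We use the following standard facts \cite[Chapters 2--4]{Higham}. Rounding a number $a$ causes an error at most $\eps\min\{|a|,|\fl(a)|\}$. The error in a sum of two floating point numbers is at most the modulus of either summand. For floating point vectors $c,y$,
\begin{equation}\label{res}
|\fl(c-Ay)-(c-Ay)|\le(\gamma-2\eps)(|c|+|A||y|),
\end{equation}
because $(n+1)\eps/(1-(n+1)\eps)\le\gamma-2\eps$. We also use repeatedly that $|A||y|\le\|y\|g$.

The conditioning of $A$ enters only through
\[
\chi=\max\{\|A^{-1}f\|:\ |f|\le g\}.
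\]
This number is invariant under row scaling, and $1\le\chi\le\sqrt n\,\kappa(A)$. In particular, $\gamma\chi\le L(n)\eps\kappa(A)$. Besides (\ref{S}), our assumptions are
\begin{equation}\label{A1}
\rho<1,\quad \theta(1-q)\ge5,\quad 0<\gamma\le0.01,\quad 50\eps\le(1-\rho)^2
\end{equation}
and
\begin{equation}\label{A2}
\mu:=3\theta(1+q)\gamma\chi\le\frac{1-\rho}2 .
\end{equation}
Note that $\rho<1$ gives $q\le\rho$ and $\omega(1+q)<2$. Hence the assumptions hold whenever $\rho<1$, $5\le\theta(1-q)\le6$ and $0<\gamma\chi\le0.01(1-\rho)^2$.

Put $\lambda=\rho+\mu$. From (\ref{A1})--(\ref{A2}) we get
\begin{equation}\label{small}
1-\lambda\ge\frac{1-\rho}2\ge\mu,\quad
\eps\le\frac\gamma4,\quad \gamma\chi\le\frac{1-\rho}{30},\quad \theta\eps\chi\le\frac1{24}.
\end{equation}

The comparisons in our algorithms are also made in floating point arithmetic. Both sides are formed from nonnegative numbers without subtraction. So zeros are recognized exactly, and the ratio of the two sides is distorted by a factor at most $(1-\eps)^{-(2n+6)}\le1.03$. We only use that the outcome of each comparison is true up to this factor.

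Define
\[
e_k=A^{-1}r_k,\qquad t_k=\|e_k\|,\qquad f_k=r_{k+1}-(r_k-Ad_k).
\]
Then $|r_k|\le t_kg$, and (\ref{S}) gives
\begin{equation}\label{tau}
5t_k\le\theta(1-q)t_k\le\tau_k\le\theta(1+q)t_k .
\end{equation}
The first lemma says that $t_k$ tends to zero in spite of rounding errors.

\begin{lemma}\label{lem1}
Assume (\ref{S}), (\ref{A1}) and (\ref{A2}). Then
\begin{equation}\label{t0}
t_0\le(q+(2+q)\gamma\chi)\|x^*\|\le\|x^*\|,
\end{equation}
and for all $l\ge k\ge0$,
\begin{equation}\label{contr}
t_{k+1}\le\lambda t_k,\qquad \|d_k\|\le2t_k,\qquad \Big\|\sum_{j=k}^{l-1}d_j\Big\|\le2t_k .
\end{equation}
Moreover,
\begin{equation}\label{flocked}
|f_k|_i\le3\gamma g_it_k\quad\text{for } i\in\Lambda_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\|x_0-x^*\|\le q\|x^*\|$ and $w(x_0)\le(2+q)\|x^*\|g$. Thus (\ref{t0}) follows from (\ref{res}) and (\ref{small}). By (\ref{S}) and $\omega(1+q)<2$,
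\begin{equation}\label{ed}
\|e_k-d_k\|\le(\rho+2\eps)t_k\le t_k ,
\end{equation}
so $\|d_k\|\le2t_k$. Applying (\ref{res}) to $r_k-Ad_k$ gives (\ref{flocked}).

Now let $i\notin\Lambda_{k+1}$. Then both $(r_k)_i$ and $(r_{k+1})_i$ were computed directly from $b$. Put $W=w_i(x_k)+g_i\|d_k\|$. Since the row was not locked at step $k$, (\ref{tau}) gives
\[
W\le(1.03\,\theta(1+q)+2)g_it_k\le1.43\,\theta(1+q)g_it_k .
\]
The two roundings in item 3, together with $|c_k|\le\eps|x_k|$, give
\[
|x_{k+1}-x_k-d_k|\le3\eps(|x_k|+|d_k|).
\]
In particular, $w_i(x_{k+1})\le(1+3\eps)W$. The number $(f_k)_i$ is the rounding error of $(r_{k+1})_i$, minus that of $(r_k)_i$, minus $(A(x_{k+1}-x_k-d_k))_i$. Hence
\[
|f_k|_i\le(\gamma-2\eps)(2+3\eps)W+3\eps W\le2\gamma W .
\]
Combining this with (\ref{flocked}), we obtain $|f_k|\le2.86\,\theta(1+q)\gamma t_kg$ in all rows. Therefore
\[
\|A^{-1}f_k\|+2\eps t_k\le(2.86+0.1)\,\theta(1+q)\gamma\chi\,t_k\le\mu t_k .
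\]
Since $e_{k+1}=e_k-d_k+A^{-1}f_k$, (\ref{ed}) yields $t_{k+1}\le\lambda t_k$. Summing the same identity gives
\[
\sum_{j=k}^{l-1}d_j=e_k-e_l+\sum_{j=k}^{l-1}A^{-1}f_j .
\]
The norm of the right side is at most $\big(1+\lambda^{l-k}+\mu\frac{1-\lambda^{l-k}}{1-\lambda}\big)t_k$. This is at most $2t_k$ because $\mu\le1-\lambda$.
\end{proof}

Next we bound the errors made in adding the corrections, uniformly in the number of steps.

\begin{lemma}\label{lem2}
Under the assumptions of Lemma \ref{lem1}, for all $l\ge k\ge0$ there are vectors $v,u\ge0$ such that
\begin{equation}\label{sum}
\Big|x_l-x_k-\sum_{j=k}^{l-1}d_j\Big|\le3\eps|x_k|+v,\qquad \|v\|\le\frac{20\eps t_k}{1-\rho},
\end{equation}
and
\begin{equation}\label{move}
|x_l-x_k|\le3\eps|x_k|+u,\qquad\|u\|\le2.2\,t_k .
\end{equation}
\end{lemma}

\begin{proof}
Write $s_j=d_j+c_j+\zeta_j$. Then $x_{j+1}+c_{j+1}=x_j+c_j+d_j+\zeta_j$, and
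\begin{equation}\label{zeta}
|\zeta_j|\le\eps|d_j|+\eps^2|x_j|,\qquad|\zeta_j|\le|d_j| .
\end{equation}
Let $D=\sum_{j\ge k}|d_j|$ and $T=4t_k/(1-\rho)$. By Lemma \ref{lem1}, $\|D\|\le T$. For $j\ge k$ we have
\[
(1-\eps)|x_j|\le|x_j+c_j|\le(1+\eps)|x_k|+2D,
\]
so $|x_j|\le Y:=1.01(|x_k|+2D)$.

Take $N=\lceil2\ln(1/\eps)/(1-\rho)\rceil$. Then $\lambda^N\le\eps$, so the vector $D'=\sum_{j\ge k+N}|d_j|$ satisfies $\|D'\|\le\eps T$. By (\ref{A1}) and $\sqrt{\eps}\ln(1/\eps)\le2/e$,
\[
N\eps\le\eps+\frac2{\sqrt{50}}\sqrt{\eps}\,\ln(1/\eps)\le\frac14 .
\]
The left side of (\ref{sum}) equals $|c_k-c_l+\sum_{j=k}^{l-1}\zeta_j|$. Use the first bound of (\ref{zeta}) for $j<k+N$ and the second for the remaining $j$. This bounds the left side by
\[
\eps|x_k|+\eps Y+\eps D+\tfrac14\eps Y+D'\le3\eps|x_k|+4\eps D+D' .
\]
Thus (\ref{sum}) holds with $v=4\eps D+D'$. Finally, (\ref{small}) gives $\|v\|\le t_k/6$, and (\ref{move}) follows from (\ref{contr}).
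\end{proof}

\begin{theorem}\label{thm1}
Assume (\ref{S}), (\ref{A1}) and (\ref{A2}), and put
\begin{equation}\label{eta}
\eta=\Big(2.5+\frac{23}{\theta(1-q)(1-\rho)}\Big)\gamma\le\frac{7.1\,\gamma}{1-\rho}.
\end{equation}
Then for every $l\ge0$ the iterates of LIR($\omega$) satisfy
\begin{equation}\label{main1}
|b-Ax_l|\le\eta\,(|A||x_l|+|b|)+t_l\,g,\qquad t_l\le\lambda^l\|x^*\|,
\end{equation}
and
\begin{equation}\label{forward}
\|x_l-x^*\|\le3\eta\,\big\||A^{-1}||A||x^*|\big\|+2\lambda^l\|x^*\| .
\end{equation}
If $\lambda^l\le\eps$, then $|b-Ax_l|\le(3\eta+2\eps)\|x_l\|g$, so $x_l$ is normwise backward stable.
\end{theorem}

\begin{proof}
Let $G_l=b-Ax_l-r_l$. For (\ref{main1}) it suffices to prove
\begin{equation}\label{gap}
|G_l|\le\eta\,w(x_l).
\end{equation}
For $i\notin\Lambda_l$ this follows from (\ref{res}). Otherwise $i\in\Lambda_{k+1}\setminus\Lambda_k$ for some $k<l$. We have
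\[
G_l=G_k-A\Big(x_l-x_k-\sum_{j=k}^{l-1}d_j\Big)-\sum_{j=k}^{l-1}f_j .
\]
In row $i$, bound the three terms by (\ref{res}), (\ref{sum}) and (\ref{flocked}), respectively. This gives
\begin{equation}\label{gap2}
\begin{split}
|G_l|_i&\le(\gamma+\eps)w_i(x_k)+\frac{20\eps+6\gamma}{1-\rho}\,g_it_k\\
&\le1.25\gamma\,w_i(x_k)+\frac{11\gamma}{1-\rho}\,g_it_k .
\end{split}
\end{equation}
Since the row was locked at step $k$,
\begin{equation}\label{lock}
g_it_k\le\frac{1.03\,w_i(x_k)}{\theta(1-q)}\le0.206\,w_i(x_k).
\end{equation}
Hence later corrections cannot destroy the scale of this row: by (\ref{move}),
\[
w_i(x_l)\ge(1-3\eps)w_i(x_k)-2.2\,g_it_k\ge\tfrac12w_i(x_k).
\]
Inserting this and the first inequality of (\ref{lock}) in (\ref{gap2}) proves (\ref{gap}).

Next, $x^*-x_l=e_l+A^{-1}G_l$, and $\eta\chi\le1/4$ by (\ref{small}). By (\ref{gap}), $G_l$ is a sum of two vectors whose absolute values are at most $2\eta|A||x^*|$ and $\eta\|x_l-x^*\|g$. Therefore
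\[
\|x_l-x^*\|\le t_l+2\eta\big\||A^{-1}||A||x^*|\big\|+\tfrac14\|x_l-x^*\| ,
\]
which gives (\ref{forward}).

Finally, $w(x_l)\le(\|x_l\|+\|x^*\|)g$, so $\|x_l-x^*\|\le t_l+\frac14(\|x_l\|+\|x^*\|)$. If $\lambda^l\le\eps$, this implies $\|x^*\|\le2\|x_l\|$. The last assertion now follows from (\ref{main1}).
\end{proof}

Under the hypotheses of \cite{SKW}, the bound (\ref{oldbound}) is retained as well.

\begin{corollary}\label{cor}
Assume (\ref{S}) and (\ref{old}), and take $\theta=6$. Then (\ref{A1})--(\ref{A2}) hold, $\lambda\le0.8$, $\eta\le13.2\gamma$, and
\[
\|x_l-x^*\|\le\big(6.4\,L(n)\eps\kappa(A)+0.8^{\,l}\big)\|x^*\| .
\]
\end{corollary}

\begin{proof}
Here $\gamma\le\gamma\chi\le0.01$, $50\eps\le0.125$, $\theta(1-q)\ge5.4$ and $\mu\le0.198$. This gives the first three claims. By (\ref{t0}), $t_k\le0.121\|x^*\|$ for all $k$. By (\ref{move}), $w(x_k)\le2.4\|x^*\|g$. So (\ref{res}) and (\ref{gap2}) give $|G_l|\le6.4\gamma\|x^*\|g$, and we use $x^*-x_l=e_l+A^{-1}G_l$.
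\end{proof}

\section{Componentwise stability for every right-hand side}
The last term of (\ref{main1}) tends to zero. If $b$ has no zero entry, then $x_l$ is therefore componentwise backward stable as soon as $\lambda^l\|x^*\|g\le\eps|b|$. Two difficulties remain. Exact zeros in the solution may be required, and the number of steps depends on the scaling of $b$. We remove both by discarding small entries and restarting whenever a wide gap opens between the large and the small quantities.

\medskip
{\bf Algorithm RLIR($\omega$)}
\medskip

Start with $z=0$ and $R=\emptyset$, and repeat the following \emph{stage}.
\begin{enumerate}
\item Put $b'_i=0$ for $i\in R$ and $b'_i=\fl(b-Az)_i$ for $i\notin R$. If $b'=0$, return $z$. Otherwise let $h=\max_{i\notin R}w_i(z)/g_i$.
\item Apply LIR($\omega$) to $Ay=b'$, with iterates $y_k$ and thresholds $\tau_k$. At step $k$ call a number \emph{low} if it is at most $\tau_k$, and \emph{high} if it is at least $\tau_k/\eps^2$. Define $z_k$ by
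\[
(z_k)_j=\begin{cases}(y_k)_j&\text{if $z_j=0$ and $|y_k|_j$ is not low},\\ z_j&\text{otherwise}.\end{cases}
\]
The \emph{open levels} are the numbers $|y_k|_j$ with $z_j=0$ and the numbers $w_i(z_k)/g_i$ with $i\notin R$. Stop at the first $k$ for which $h$ is high and every open level is low or high.
\item Add to $R$ the rows whose open level is not low, and replace $z$ by $z_k$.
\end{enumerate}

In this section $w$ is always formed with the original $b$, although the inner run of LIR($\omega$) uses $b'$ in its locking test. The words low and high refer to the outcomes of the computed comparisons.

A nonzero entry of $z$ is never changed, so $w(z)$ does not decrease from one stage to the next. We call the nonzero numbers $|z_j|$, and the numbers $w_i(z)/g_i$ with $i\in R$, the \emph{closed levels}. Thus a stage closes exactly those open levels that are not low at its last step.

\begin{lemma}\label{lem3}
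Assume (\ref{S}), (\ref{A1}) and (\ref{A2}), and let
\[
M=\Big\lceil\frac{3\ln(1/\eps)}{\ln(1/\lambda)}\Big\rceil .
\]
Then RLIR($\omega$) terminates after at most $n$ runs of LIR($\omega$) and at most $n(4M+1)$ calls of $S$.
\end{lemma}

\begin{proof}
Consider a stage with $b'\ne0$, and let $t_k$ refer to its inner run. Then $h>0$ and $|b'|\le1.01\,hg$. By (\ref{t0}),
\begin{equation}\label{stage0}
t_0\le\|A^{-1}b'\|\le1.01\chi h .
\end{equation}
Since $\lambda^M\le\eps^3$, (\ref{tau}) and (\ref{small}) give
\begin{equation}\label{later}
\tau_l/\eps^2\le2\theta\eps t_k\le\frac{t_k}{12\chi}\qquad\text{for } l\ge k+M .
\end{equation}
Taking $k=0$, we see that $h$ is high at every step $l\ge M$.

Suppose that an open level is not low at step $k$, and that the stage continues. Then $t_k>0$, since the stage stops if $\tau_k=0$. The level is at least $\tau_k/1.03\ge4.85\,t_k$. Let $l\ge k+M$. By (\ref{move}), with $\|u\|\le2.2t_k$ and $\mathbf 1=(1,\ldots,1)^T$,
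\[
|y_l|\ge(1-3\eps)|y_k|-u,\qquad |z_l|\ge(1-3\eps)|z_k|-u-1.03\,\tau_l\mathbf 1 .
\]
Whether the level belongs to an entry or to a row, its value at step $l$ is therefore at least
\[
4.85(1-3\eps)t_k-2.2\,t_k-1.03\sqrt n\,\tau_l\ge2.5\,t_k .
\]
Here we used (\ref{later}) and $\sqrt n\le\eps^{-2}$. By (\ref{later}) again, this level is high, and not low, at every step $l\ge k+M$.

It follows that each open level is neither low nor high at no more than $M$ steps. So the stage ends, say at step $K$. Let $m$ be the number of levels that it closes. At each step $k$ with $M\le k\le K-M$ some open level is neither low nor high. That level is not low at step $K$, so it is one of the $m$. Hence $K-2M+1\le mM$, and the stage makes $K+2\le(m+2)M+1$ calls of $S$.

At step $K$, the row attaining $h$ has level at least $h>0$, and $h\ge\tau_K/(1.03\eps^2)$. So this row joins $R$. There are thus at most $n$ stages with $b'\ne0$. Their numbers $m$ sum to at most $2n$, which gives the bound.
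\end{proof}

\begin{theorem}\label{thm2}
Assume (\ref{S}), (\ref{A1}) and (\ref{A2}). For every $b$, Algorithm RLIR($\omega$) returns, after at most $n(4M+1)$ calls of $S$, a vector $z$ with
\begin{equation}\label{main2}
|b-Az|\le\eta'\,(|A||z|+|b|),\qquad \eta'=1.02\,\eta+\gamma\le\frac{9\gamma}{1-\rho}.
\end{equation}
Consequently $(A+\Delta A)z=b$ for some $\Delta A$ with $|\Delta A|\le3\eta'|A|$. In particular, under (\ref{S}) and (\ref{old}), with $\theta=6$, these conclusions hold with $\eta'\le15\gamma$.
\end{theorem}

\begin{proof}
Termination is Lemma \ref{lem3}. We first show by induction that, at the start of each stage with $b'\neq0$,
\begin{equation}\label{inv}
\text{every closed level is at least } h/(2\eps^2).
\end{equation}
Initially there are no closed levels. Suppose that a stage satisfying (\ref{inv}) ends with threshold $\tau$. Then $h$ and the newly closed levels are at least $\tau/(1.03\eps^2)$. By (\ref{inv}), so are the older closed levels. The next value $h^+$ of $h$, if there is one, is at most $1.03\tau$. This proves (\ref{inv}) for the next stage, and also gives $h^+\le h/2$.

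Within a stage, $\|y_0\|\le2\|A^{-1}b'\|$. Also $\eps\chi\le1/120$ by (\ref{small}). So (\ref{move}) and (\ref{stage0}) give
\begin{equation}\label{ysmall}
\|y_k\|\le4.3\chi h\le\frac{\eps}{13}\cdot\frac h{2\eps^2}.
\end{equation}

Now fix a row $i$ that joins $R$ in a stage which starts from $z$ and ends at step $k$. Since $z$ and $z_k-z$ have disjoint supports,
\[
W:=w_i(z_k)=w_i(z)+(|A||z_k-z|)_i .
\]
The level of this row is high, so $g_i\tau_k\le1.03\eps^2W$. Let $\Delta y=y_k-(z_k-z)$ be the discarded part of $y_k$. By (\ref{inv}) and (\ref{ysmall}),
\[
|\Delta y|\le\frac{\eps}{13}|z|+1.03\,\tau_k\mathbf 1 .
\]
Using $t_k\le\tau_k/5$ and $\sqrt n\,\eps\le0.01$, we get
\begin{equation}\label{discard}
(|A||\Delta y|)_i+g_it_k\le\frac{\eps W}{13}+(1.03\sqrt n+0.2)g_i\tau_k\le\frac{\eps W}{10}.
\end{equation}
Moreover $|b'_i|\le(1+\gamma)w_i(z)$, so $(|A||y_k|+|b'|)_i\le1.02\,W$. Write
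\[
b-Az_k=(b-Az-b')+(b'-Ay_k)+A\Delta y .
\]
Apply (\ref{res}) to the first term and Theorem \ref{thm1}, for the system $Ay=b'$, to the second. With (\ref{discard}) this gives
\[
|b-Az_k|_i\le(\gamma-2\eps+1.02\,\eta+0.1\eps)W .
\]

By (\ref{inv}) and (\ref{ysmall}), the next stage changes the residual of row $i$ by at most $\eps W/13$. Since $h$ is at least halved in each stage, all later stages together change it by at most $2\eps W/13$. They do not decrease $w_i$. This proves (\ref{main2}) for the rows in the final set $R$. For any other row, $\fl(b-Az)_i=0$ on return, and (\ref{main2}) follows from (\ref{res}).

By (\ref{small}), $\eta'\le0.3$. Substituting $|b|\le|A||z|+|b-Az|$ in (\ref{main2}) gives $|b-Az|\le3\eta'|A||z|$. By the Oettli--Prager theorem \cite{OP}, this is equivalent to the existence of the stated $\Delta A$. The last assertion follows from Corollary \ref{cor}.
\end{proof}

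The theorem is also of interest for accurate solvers. Let $S$ use an $LU$ or $QR$ factorization, take $\omega=1$ and $\theta=6$, and suppose that the assumptions hold with $\lambda\le\eps^{1/4}$. Then $M\le12$. A componentwise backward stable solution is thus obtained in $\mathcal O(n^3)$ operations, whatever the scaling and the zero pattern of $|A||x^*|$.

\section{An example}
We now show that the unmodified IR($\omega$) can have backward error of order $\omega q\kappa(A)\eps$ at every step. The iterates are determined exactly, for rounding to nearest; no machine experiments are used. The residual is formed by evaluating the entries of $Ax$ from left to right and subtracting them from $b$.

\begin{example}\label{ex}
Let $q>0$ and $\rho<1$, and let $\delta$ be a power of $2$ with $2\eps/q\le\delta\le\omega q/50$. Take
\[
A=\begin{pmatrix}1&0&0\\0&1&0\\1&1&\delta\end{pmatrix},\qquad
x^*=\begin{pmatrix}0\\3/2\\0\end{pmatrix},\qquad b=Ax^* .
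\]
Then $3/\delta\le\kappa(A)\le5/\delta$. There is a deterministic solver satisfying (\ref{S}) for which all iterates of IR($\omega$) obey
\begin{equation}\label{lower}
\frac{\|b-Ax_k\|}{\|A\|\|x_k\|}\ge\frac{\omega q\,\kappa(A)\,\eps}{300}.
\end{equation}
\end{example}

\begin{proof}
We have $A^{-1}r=(r_1,r_2,(r_3-r_1-r_2)/\delta)^T$. Both $\|A\|$ and $\delta\|A^{-1}\|$ lie in $[\sqrt3,\sqrt5]$, which gives the bounds on $\kappa(A)$. The hypotheses imply $\eps\le0.01$ and $P_0:=q\eps/(4\delta)\le q/8$.

Let $P$ run through the floating point numbers in $[P_0/2,P_0]$. Then $\fl(\omega P)/2$ is nondecreasing, with steps at most $2\omega\eps P_0\le\eps/2$. Its total increase is at least $\omega P_0/5\ge2.5\eps$. So we can choose $P$ such that
\[
\fl(\omega P)/2=2m\eps+\varphi,\qquad m\in\mathbb Z,\quad \eps/4\le\varphi\le3\eps/4 .
\]
The remainder $\varphi$ is a floating point number. Put
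\[
p=(-P,0,\varphi/\delta)^T,\qquad v=-\fl(\omega p)/2,\qquad r=(-v_1,0,-2m\eps)^T .
\]
Then $v_1=2m\eps+\varphi\in(0,P]$, $v_2=0$, $|\delta v_3|<\eps$ and $\|v\|\le5q/8$.

Define $S(b)=x^*+v$ and $S(\pm r)=\pm p$. For all other vectors let $S$ return the correctly rounded solution. We have $\|v\|\le q\|x^*\|$. Also $A^{-1}r=(-v_1,0,\varphi/\delta)^T$, so
\[
\|p-A^{-1}r\|=P-v_1\le P_0\le q\varphi/\delta\le q\|A^{-1}r\| .
\]
Thus $S$ satisfies (\ref{S}).

The floating point numbers in $[1,2]$ have spacing $2\eps$. Hence $\fl(3/2\pm v_1)=3/2\pm2m\eps$, and adding $\pm\delta v_3$ leaves this number unchanged. The computed residual of $x^*\pm v$ is therefore $\pm r$. The computed correction is $\mp2v$, and it is added exactly. So $x_k=x^*+(-1)^kv$ for all $k$. Finally, $\|x_k\|\le1.625$ and
\[
\|b-Ax_k\|\ge v_1\ge0.99\,\omega q\eps/(16\delta),
\]
which gives (\ref{lower}).
\end{proof}

For instance, take $\eps\le2^{-24}$, $q=0.1$, $\delta=2^{13}\eps$ and any $\omega$ with $\rho\le0.6$, including $\omega=1$. All the conditions (\ref{old}) hold. The normwise backward error of IR($\omega$) stays above $5\cdot10^{-8}$, however high the precision is. With the same solver, Theorem \ref{thm2} shows that RLIR($\omega$) has componentwise backward error at most $15\gamma\approx90\eps$.

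\end{document}
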